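# HOW FAR CAN STEERED MOMENTUM GO? TIGHT STATIONARITY REGRET FOR DRIFTING NONCONVEX LOSSES WITH LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online learner must stay nearly stationary on a loss that changes during training. Geometric-Steering Muon (GS-Muon) corrects stale momentum with the current gradient, and its analysis bounds the sum of gradient norms by $O(\sqrt T)$ for smooth losses of bounded total variation. We determine how far this bound can be improved with exact gradients. Under the original assumptions, its order is optimal. If the Hessians are also Lipschitz, GS-Muon remains at $\sqrt T$, but the dimension-free minimax rate falls to $\Theta(T^{3/7})$. We attain this rate with one gradient per round, taken at the played point of the current loss. The matching lower bound holds for randomized algorithms, even on convex losses. We then consider linear momentum methods with constant nonnegative coefficients and a safeguard for large gradients. Their optimal exponent is $4/9$ for heavy ball, $7/16$ for one buffer steered by the current gradient, and $(3\cdot5^k-1)/(7\cdot5^k-3)$ for $k$ steered buffers. For each fixed $k$, the bounds match up to logarithms. Steering therefore gives a polynomial gain in this class, but no fixed number of buffers reaches the minimax rate.

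## 1 INTRODUCTION

Momentum reuses old gradients, and in online training those gradients come from old objectives. Anonymous (2027) addresses this mismatch with GS-Muon, which turns Muon's orthogonalized momentum toward the current gradient. The first-order analysis shows that the gradient norms along the trajectory sum to $O(\sqrt T)$ when the losses have bounded total variation. It then multiplies by a gradient bound to control the squared norms.

Gradient descent has the same $O(\sqrt T)$ guarantee and uses no memory. The analysis thus leaves open whether old gradients help at all on a drifting nonconvex stream, and whether steering makes them more useful.

For a fixed loss, momentum helps once the Hessian is Lipschitz (Carmon et al., 2017; Li & Lin, 2022). Two obstacles arise online. The learner is charged at every query, so it cannot oscillate and then report an average. Moreover, an adversary can sustain oscillations cheaply by varying the loss at a resonant frequency of the optimizer.

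We show that both obstacles can be overcome, and we compute their cost for methods with little memory. Table 1 lists the rates. We make three contributions:

- **Acceleration under drift.** For nonconvex losses with Lipschitz gradients and Hessians and a known variation budget, we construct a method with cumulative gradient norm $O(T^{3/7})$. Its squared-gradient regret is also bounded independently of $T$.
- **A matching lower bound.** In polynomially large dimension, every randomized gradient method incurs $\Omega(T^{3/7})$ on some stream of convex losses.
- **The value of steering.** We find the optimal exponent of safeguarded linear momentum with constant nonnegative coefficients, for heavy ball and for every number of steered buffers. The hard streams are two-dimensional.

Table 1: Worst-case cumulative gradient norm with Lipschitz gradients and Hessians and a fixed variation budget. The middle rows refer to the classes in Theorem 5.9.

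| Method | Rate |
|---|---|
| GS-Muon, any constant parameters | $\Omega(T^{1/2})$ |
| Heavy ball | $\widetilde\Theta(T^{4/9})$ |
| One steered buffer | $\widetilde\Theta(T^{7/16})$ |
| $k$ steered buffers, $k$ fixed | $\widetilde\Theta(T^{(3\cdot5^k-1)/(7\cdot5^k-3)})$ |
| All gradient methods, unrestricted dimension | $\Theta(T^{3/7})$ |

## 2 RELATED WORK

**Online Nonconvex Learning** Hazan et al. (2017) introduced gradient-based regret, and Besbes et al. (2015) studied function-variation budgets. Roy et al. (2019) and Guan et al. (2023) bound squared-gradient regret by the variation. By Cauchy–Schwarz, such bounds give $O(\sqrt T)$ for the sum of gradient norms. We know of no earlier $o(\sqrt T)$ guarantee for general drifting nonconvex losses with one gradient per round.

**Nonconvex Acceleration** For a fixed loss with Lipschitz gradient and Hessian, Carmon et al. (2017) find an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-7/4})$ gradients. Li & Lin (2022) and Marumo & Takeda (2023) remove the logarithm using restarts and averaged outputs. We borrow restarts from this work, and the trapezoid inequality from the latter paper.

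Zhou (2026) and Zhang et al. (2026) prove matching deterministic and randomized lower bounds. These already imply an $\Omega(T^{3/7})$ bound for a static nonconvex loss. Our Theorem 5.5 shows that drift forces the same rate for convex losses, whose static complexity is only $\widetilde O(\epsilon^{-1})$ (Carmon et al., 2021). Its proof uses the classical chain quadratic (Nesterov, 2004) and random rotations (Woodworth & Srebro, 2016).

**Momentum under Drift** Madden et al. (2020) accelerate the tracking of strongly convex losses by repeatedly querying an old loss, which our protocol forbids. Kamijima et al. (2026) study acceleration for time-varying convex problems. Sahu et al. (2026) show that momentum SGD can be suboptimal under nonstationarity. Our update is a weighted, safeguarded form of aggregated momentum, which Lucas et al. (2019) proposed in order to damp oscillations. The analysis uses the classical idea of a phase margin (Bode, 1945) and the view of optimizers as feedback systems (Lessard et al., 2016).

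## 3 PRELIMINARIES

### 3.1 ONLINE LEARNING AND REGRET

We identify matrix parameters with vectors in $\mathbb R^d$, so $\|\cdot\|$ is their Frobenius norm. Starting from $x_1=0$, the learner plays $x_t$ and observes $g_t=\nabla F_t(x_t)$. The stream $F_1,\dots,F_T$ is fixed in advance. Define

$$\mathcal S_T=\sum_{t=1}^T\|g_t\|,\qquad \mathcal R_T=\sum_{t=1}^T\|g_t\|^2. \tag{1}$$

Theorem 5.4 of Anonymous (2027) is stated for $\mathcal R_T$ and proved through $\mathcal S_T$. Gradient descent already keeps $\mathcal R_T$ bounded under bounded variation, so we focus on $\mathcal S_T$. We write $\lesssim$ for inequality up to an absolute constant.

### 3.2 LINEAR MOMENTUM AND STEERING

Fix damping rates $0<\kappa_0\le\dots\le\kappa_k\le1$ and weights $c_j\ge0$. Put $\beta_j=(1-\kappa_j)/(1+\kappa_j)$ and $c=\sum_jc_j$. Starting from $m_{j,0}=0$, consider

$$m_{j,t}=\beta_jm_{j,t-1}+\frac{1+\beta_j}{2}g_t,\qquad x_{t+1}=x_t-\sum_{j=0}^kc_jm_{j,t}. \tag{2}$$

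The case $k=0$ is *heavy ball*. If $k\ge1$ and $\kappa_k=1$, then $m_{k,t}=g_t/2$, and we speak of *$k$ steered buffers*. One steered buffer is the linear counterpart of GS-Muon's design. It includes Nesterov's method with constant parameters.

## 4 METHODS

### 4.1 RESONANCE IN ONLINE MOMENTUM

Let $z$ denote the lag operator, $(zf)_t=f_{t-1}$. The step in Eq. (2) is $-K(z)g$, where

$$K(z)=\sum_j\frac{c_j(1+\beta_j)/2}{1-\beta_jz}.$$

For $\omega\in[-\pi,\pi]$ and $y=|\sin(\omega/2)|$, define

$$n_j=\kappa_j^2+(1-\kappa_j^2)y^2,\qquad \mathcal A=\sum_j\frac{c_j}{n_j},\qquad \mathcal D=\sum_j\frac{c_j\kappa_j}{n_j}.$$

Note that $\max(\kappa_j,y)^2\le n_j\le2\max(\kappa_j,y)^2$. At $z=e^{-i\omega}$ we have $1-\beta_jz=(1+\beta_j)e^{-i\omega/2}(\kappa_j\cos\frac\omega2+i\sin\frac\omega2)$, and hence

$$e^{i\omega/2}zK(z)=\tfrac12\left(\mathcal D\cos\tfrac\omega2-i\mathcal A\sin\tfrac\omega2\right). \tag{3}$$

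Curvature can cancel the effect of $\mathcal A$, so only $\mathcal D$ protects the learner from resonance. With $\gamma=\kappa_0$, we measure this protection by the *margin*

$$\theta(y)=\max_jc_j\min\{\kappa_j/y,\ y/\kappa_j\},\qquad \gamma\le y\le1. \tag{4}$$

Informally, variation $v$ per round pays for a gradient oscillation of amplitude $(v/y)^{2/3}$ at frequency $y$, and resonance multiplies it by $1/\theta(y)$. A slow buffer provides acceleration but has little margin at high frequencies. The current gradient repairs the highest frequencies, and further buffers repair those in between.

### 4.2 MULTISCALE STEERED MOMENTUM

Algorithm 1 follows Eq. (2), except that it clears its buffers when they become large. It is written in units where the gradient and Hessian have Lipschitz constant one. Its weights satisfy $c\le1/32$.

**Algorithm 1** Multiscale steered momentum

**Require:** rates $\gamma=\kappa_0\le\dots\le\kappa_k\le1$.

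Set $c_0=c_k=2^{-7}$, $c_j=2^{-7-j}$ for $0<j<k$, and $m_{j,0}=0$. For $t=1,2,\dots$:

1. Play $x_t$ and observe $g_t$.
2. Set $p_{j,t}=m_{j,t-1}+g_t/2$ and $P_t=(\sum_jc_j\|p_{j,t}\|^2)^{1/2}$.
3. If $P_t\le\gamma$, set $q_{j,t}=\beta_jp_{j,t}$ for all $j$. Otherwise *reset*: set every $q_{j,t}=0$.
4. Set $m_{j,t}=q_{j,t}+g_t/2$ and $x_{t+1}=x_t-\sum_jc_jm_{j,t}$.

## 5 REGRET ANALYSIS

The first two assumptions come from Anonymous (2027). The third is additional. We do not need that paper's gradient bound.

**Assumption 5.1 (Smoothness).** Every $\nabla F_t$ is $L$-Lipschitz, and $F_t\ge F_{\inf}$.

**Assumption 5.2 (Budget).** The gap $\Delta=F_1(x_1)-F_{\inf}$ and the variation $V=\sum_{t<T}\sup_x|F_{t+1}(x)-F_t(x)|$ satisfy $\Delta+V\le B$.

**Assumption 5.3 (Lipschitz Hessians).** Every $\nabla^2F_t$ is $\rho$-Lipschitz in operator norm.

Replacing $F_t(x)$ by $\rho^2L^{-3}F_t(Lx/\rho)$ gives $L=\rho=1$ and budget $\rho^2B/L^3$. We use these units and call a stream satisfying the three assumptions *admissible*. Throughout,

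$$v=B/T,\qquad T\ge\max\{2,\ B,\ B^{-3/4}\}. \tag{5}$$

We begin with an elementary observation: GS-Muon gains nothing from Assumption 5.3.

**Proposition 5.4 (GS-Muon).** *For all constant values of its learning rate, momentum and steering strength, GS-Muon has $\mathcal S_T\ge\frac14\sqrt{BT}$ on some admissible scalar stream.*

**Theorem 5.5 (Universal lower bound).** *There is a dimension $d\lesssim Tv^{-4/7}$ in which every randomized gradient method has*

$$\mathbb E\,\mathcal S_T\gtrsim B^{4/7}T^{3/7}$$

*on some admissible stream of convex losses.*

*Remark 5.6.* In the original units the bound is $L^{2/7}\rho^{1/7}B^{4/7}T^{3/7}$. Without Assumption 5.3 we may take $\rho^2=L^3T/B$, which gives $\sqrt{LBT}$. Thus no gradient method improves the order $\sqrt T$ under Assumptions 5.1–5.2 alone.

**Theorem 5.7 (Acceleration under drift).** *Let $\gamma=v^{1/7}$ and $\kappa_j=\min\{1,2^{2^j-1}\gamma\}$, and let $k\ge1$ be the first index with $\kappa_k=1$. In every dimension and on every admissible stream, Algorithm 1 satisfies*

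$$\mathcal S_T\lesssim B^{4/7}T^{3/7},\qquad \mathcal R_T\lesssim B.$$

*Remark 5.8.* For fixed $B$, the method uses $O(\log\log T)$ buffers. In the original units its squared-gradient regret is $O(LB)$. This is also optimal, because a quadratic can have $\|g_1\|^2=2LB$.

Call a method *safeguarded* if it follows Eq. (2) as long as all observed gradients have norm at most $\sqrt v$. Afterwards it may behave arbitrarily. Its parameters may depend on $B$ and $T$. For a class of methods, let $\mathcal S_T^*$ be the infimum over the class of the worst-case $\mathcal S_T$, taken over all dimensions and admissible streams.

**Theorem 5.9 (The value of steering and memory).** *Fix $B>0$ and let $T\ge T_0(B)$. Consider either safeguarded heavy ball, with $k=0$ and $M=3$, or safeguarded methods with $k$ steered buffers, with $1\le k\le\log T$ and $M=5^k$. Put*

$$a=\frac{3M-1}{7M-3}=\frac37+\frac{2}{7(7M-3)}.$$

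*Then*

$$\frac{B^{1-a}T^a}{k+1}\ \lesssim\ \mathcal S_T^*\ \lesssim\ 2^kB^{1-a}T^a\log^2(2/v).$$

*The lower bound holds in dimension two, and Algorithm 1 attains the upper bound.*

*Remark 5.10.* Mixing in the current gradient lowers the exponent from $4/9$ to $7/16$. Reaching $O(T^{3/7})$ in this class requires $k=\Omega(\log\log T)$. These gaps are caused by drift: when $V=0$, Lemma A.4 with $\gamma=v^{1/7}$ gives $\widetilde O(T^{3/7})$ for safeguarded heavy ball.

## 6 CONCLUSION

With Lipschitz Hessians, the $\sqrt T$ bound behind GS-Muon can be improved to $T^{3/7}$, and no further in high dimension. For linear momentum, steering by the current gradient recovers part of the gain that drift takes from heavy ball. Our results concern exact gradients, Frobenius geometry and known problem constants. Algorithm 1 does not orthogonalize its update, and Theorem 5.9 does not cover signed or time-varying coefficients.

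## REFERENCES

Anonymous. Geometric-Steering Muon for online large language model fine-tuning. ICLR submission, 2027.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II. *Mathematical Programming*, 2021.

Z. Guan, Y. Zhou, and Y. Liang. Online nonconvex optimization with limited instantaneous oracle feedback. *COLT*, 2023.

E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

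L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411, 2022.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Roy, K. Balasubramanian, S. Ghadimi, and P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.

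S. Sahu, C. J. Hogan, and M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## A THEORETICAL ANALYSIS

### A.1 DRIFT AND ENERGY

In Sections A.1–A.3, we set $F_t=F_T$ for $t>T$ and run Algorithm 1 forever. Write $\delta_t=x_{t+1}-x_t$, $v_t=\sup|F_{t+1}-F_t|$, and $\psi(r)=\min\{r^2,r^3\}$.

**Lemma A.1 (Derivative drift).** *Let $h=F_s-F_t$ and $\sup|h|\le u$. For every $r>0$,*

$$\|\nabla h\|\le u/r+\min\{r,r^2\}.$$

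*Moreover, $\|\nabla h\|\le2\min\{u^{1/2},u^{2/3}\}$ and $\|\nabla^2h\|_{\rm op}\le5u^{1/3}$.*

*Proof.* Both $\nabla h$ and $\nabla^2h$ are $2$-Lipschitz. For a unit vector $w$, Taylor's theorem gives

$$|h(x+rw)-h(x-rw)-2r\langle\nabla h(x),w\rangle|\le2\psi(r),$$

$$|h(x+rw)+h(x-rw)-2h(x)-r^2w^\top\nabla^2h(x)w|\le r^3.$$

The first claim follows from the first line. For the others, take $r=u^{1/2}$ or $r=u^{1/3}$. □

**Lemma A.2 (Energy).** *With $g_t=0$ for $t\le0$, we have $\delta=-K(z)g+\nu$, where*

$$\sum_t\|\delta_t\|^2\le4B/\gamma,\qquad \sum_t\|\nu_t\|\le2B/\gamma^2.$$

*If $\kappa_k=1$, then also $\sum_t\|g_t\|^2\lesssim B$.*

*Proof.* Define

$$\Phi_t=F_t(x_t)-\frac c8\|g_t\|^2+\frac12P_t^2,\qquad D_t=\frac12\sum_jc_j\left(\|p_{j,t}\|^2-\|q_{j,t}\|^2\right).$$

Then $\Phi_1=F_1(x_1)$. Since $\|g_t\|^2\le2(F_t(x_t)-F_{\inf})$, we have $\Phi_t\ge F_{\inf}+D_t$. At a reset, $D_t=P_t^2/2$. Otherwise $P_t\le\gamma$ and $1-\beta_j^2\ge\gamma$. In both cases,

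$$D_t\ge\tfrac12\gamma P_t^2,\qquad D_t\ge\tfrac12\psi(P_t). \tag{6}$$

Substituting $p_{j,t+1}=m_{j,t}+g_{t+1}/2$ and $q_{j,t}=m_{j,t}-g_t/2$ gives

$$\Phi_{t+1}-\Phi_t=F_{t+1}(x_{t+1})-F_t(x_t)-\tfrac12\langle g_t+g_{t+1},\delta_t\rangle-D_t.$$

The trapezoid error of $F_t$ along the step is $\int_0^1(\frac12-r)\delta_t^\top\nabla^2F_t(x_t+r\delta_t)\delta_t\,dr$. It is at most $\min\{\|\delta_t\|^2/4,\|\delta_t\|^3/12\}$. Lemma A.1 with $r=\|\delta_t\|$ gives $|\langle g_{t+1}-\nabla F_t(x_{t+1}),\delta_t\rangle|\le v_t+\psi(\|\delta_t\|)$. Hence

$$\Phi_{t+1}-\Phi_t\le-D_t+2v_t+\psi(\|\delta_t\|). \tag{7}$$

Next,

$$\delta_t=-\frac12\sum_jc_j(p_{j,t+1}+q_{j,t})+\frac c4(g_{t+1}-g_t),\qquad \|g_{t+1}-g_t\|\le\|\delta_t\|+2\sqrt{v_t}.$$

Cauchy–Schwarz yields $\|\delta_t\|\le2\sqrt c\max\{P_t,P_{t+1},\sqrt{v_t}\}$. With $c\le1/32$ and Eq. (6),

$$\psi(\|\delta_t\|)\le\tfrac14(D_t+D_{t+1})+v_t. \tag{8}$$

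Summing Eq. (7) and using $\Phi_t\ge F_{\inf}+D_t$ gives $\sum_tD_t\le6B$. Therefore $\sum_tP_t^2\le12B/\gamma$, and the bound on $\sum_t\|\delta_t\|^2$ follows.

A reset perturbs buffer $j$ in Eq. (2) by $-\beta_jp_{j,t}$, and this perturbation then decays at rate $\beta_j$. Since $\beta_j/(1-\beta_j)\le1/(2\gamma)$ and $P_t\le2D_t/\gamma$ at resets,

$$\sum_t\|\nu_t\|\le\frac{\sqrt c}{2\gamma}\sum_{\text{resets}}P_t\le\frac{2B}{\gamma^2}.$$

Finally, suppose $\kappa_k=1$. Then $\|g_{t-1}+g_t\|^2\lesssim D_t$. For $t\ge2$, Taylor's theorem and Lemma A.1 give

$$\|g_{t+1}-2g_t+g_{t-1}\|\le\|\delta_t-\delta_{t-1}\|+2\sum_{s=t-1}^t\left(\sqrt{v_s}+\sqrt{\psi(\|\delta_s\|)}\right).$$

Because $m_{j,t}-m_{j,t-1}=g_t-(p_{j,t}-q_{j,t})$, the first term on the right is at most $c\|g_t\|+\sqrt{2cD_t}$. Insert these estimates into

$$4g_t=(g_{t+1}+g_t)+(g_t+g_{t-1})-(g_{t+1}-2g_t+g_{t-1}).$$

Absorb $c\|g_t\|$, square, and sum using Eq. (8) and $\|g_1\|^2\le2B$. □

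### A.2 FREQUENCY LEMMAS

Put $\bar y=\max\{y,\gamma\}$. For integers $l\ge0$ with $y_l=2^l\gamma\le1$, define

$$\Omega_l=\{\omega:y_l\le\bar y<2y_l\},\qquad \theta_l=\theta(y_l),\qquad \tau_l=y_l\theta_l/64.$$

The band $\Omega_l$ has length $O(y_l)$, and on it $\theta(\bar y)$ is within a factor two of $\theta_l$. The function $\tau=\bar y\theta(\bar y)/64$ is nondecreasing and $1$-Lipschitz in $\bar y$, and $\tau\gtrsim\gamma$. The two curves $\zeta_\pm(\omega)=e^{-i\omega\pm\tau}$ lie on either side of the unit circle.

**Lemma A.3 (Resonances are narrow).** *Let $\lambda$ be real with $\gamma^2\le|\lambda|\le1$, and put $N_\lambda(z)=1-z+\lambda zK(z)$. Then $N_\lambda$ has no zero or pole on or between the two curves. For $f=(1-z)/N_\lambda$ and for $f=\lambda z/N_\lambda$,*

$$\int_{\Omega_l}|f(\zeta_\pm(\omega))|\,d\omega\lesssim y_l\log(1/\theta_l).$$

*Proof.* Let $z=e^{-i\omega}$, $Z=\bar y+|\lambda|/\bar y$ and $\theta=\theta(\bar y)$. By Eq. (3),

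$$e^{i\omega/2}N_\lambda(z)=\tfrac12\lambda\mathcal D\cos\tfrac\omega2+\tfrac i2(4-\lambda\mathcal A)\sin\tfrac\omega2. \tag{9}$$

The bounds on $n_j$ give $\mathcal D\ge\theta/(2\bar y)$ and $c_0/(2\bar y^2)\le\mathcal A\le c/\bar y^2$.

If $|\lambda|\ge\bar y^2$ and $\cos(\omega/2)\ge1/2$, the real part has modulus at least $\theta Z/16$. Otherwise $|\lambda|\le\frac43\bar y^2$ and $y\ge\frac{\sqrt3}2\bar y$, where we use $|\lambda|\ge\gamma^2$. Then $|\lambda|\mathcal A\le1$, and the imaginary part has modulus at least $\bar y\ge3Z/7$. In all cases,

$$|N_\lambda(z)|\ge\theta Z/16. \tag{10}$$

For $|\zeta-z|\le\bar y/2$ we have $|1-\beta_j\zeta|\ge\bar y/2$, so $|N_\lambda'(\zeta)|\le1+4c|\lambda|/\bar y^2\le Z/\bar y$. If $\zeta=ze^\sigma$ with real $|\sigma|\le\tau$, then $|\zeta-z|\le\theta\bar y/32$. Hence $|N_\lambda(\zeta)|\ge|N_\lambda(z)|/2$ and $|f(\zeta)|\le6Z/|N_\lambda(z)|$.

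It remains to integrate $Z/|N_\lambda(z)|$. On $\Omega_0$ it is bounded, by Eq. (10) and $\theta\ge c_0/2$. For $l\ge1$ we have $\bar y=y$. Put $u=\lambda\mathcal A$, so that $Z\lesssim y(1+|u|)$. By Eq. (9), the integrand is bounded when $u\notin[2,8]$.

When $u\in[2,8]$, we have $\gamma\le y\le1/8$. The variable $u$ is monotone in $|\omega|$, and its $j=0$ term shows that $|du/d\omega|\gtrsim\lambda/y^3\gtrsim1/y_l$. By Eqs. (9)–(10), this part contributes at most a constant times

$$y_l\int_2^8\frac{du}{|u-4|+\theta_l}\lesssim y_l\log(1/\theta_l).\qquad\square$$

The next lemma expresses each gradient through both past and future perturbations. This two-sided representation remains valid under negative curvature, where the linearized dynamics are unstable.

**Lemma A.4 (Regret from the margin).** *If $\gamma\ge v^{1/7}$, Algorithm 1 satisfies*

$$\frac{\mathcal S_T}T\lesssim\sum_l\frac{\log(1/\theta_l)}{\theta_l}\left[\left(\frac V{Ty_l}\right)^{2/3}+\frac\gamma{y_l}\sqrt{v\gamma}\right]. \tag{11}$$

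*Proof.* For $s\le0$, set $F_s=F_1$, $x_s=x_1$ and $g_s=\delta_s=\nu_s=0$.

*Step 1: linearization.* Fix $t\ge1$. Move the eigenvalues of $\nabla^2F_t(x_t)$ that lie in $(-\gamma^2,\gamma^2)$ to a nearest endpoint, and call the result $A$. Define

$$e_s=g_s-g_t-A(x_s-x_t),\qquad s\in\mathbb Z,$$

so that $e_t=0$. Let $N_A=(1-z)I+zK(z)A$. From $(1-z)x=z\delta$ and Lemma A.2,

$$N_Ag=(1-z)e+zA\nu.$$

These sequences grow at most linearly. By Lemma A.3, the Laurent coefficients of $N_A$ and $N_A^{-1}$ on the unit circle decay geometrically, so we may invert. If $\Gamma_s$ and $\Xi_s$ are the coefficients of $\Gamma=(1-z)N_A^{-1}$ and $\Xi=zAN_A^{-1}$, then

$$g_t=\sum_{s\ne0}\Gamma_se_{t-s}+\sum_s\Xi_s\nu_{t-s}.$$

*Step 2: differences on each band.* Cauchy's theorem gives

$$\sum_{s\ge1}\Gamma_se_{t-s}=\frac1{2\pi i}\oint_{\zeta_+}\Gamma(\zeta)\widehat e(\zeta)\frac{d\zeta}\zeta,\qquad \widehat e(\zeta)=\sum_{s\ge1}\zeta^{-s}e_{t-s},$$

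with counterclockwise orientation. On $\Omega_l$, put $h=\lceil1/(4y_l)\rceil\le1/y_l$ and $s'=\operatorname{sign}(s)\max\{|s|-h,0\}$. Since $e_t=0$,

$$\widehat e(\zeta)=\frac1{1-\zeta^{-h}}\sum_{s\ge1}\zeta^{-s}(e_{t-s}-e_{t-s'}).$$

Here $|1-\zeta^{-h}|\gtrsim1$. For $l\ge1$ this holds because $h|\omega|\in[1/2,\pi]$, and for $l=0$ because $h\tau\gtrsim1$.

After integration over $\Omega_l$, the matrix multiplying each difference is a function of the symmetric matrix $A$. Applying Lemma A.3 to each eigenvalue bounds its operator norm by $O(y_l\log(1/\theta_l)e^{-\tau_ls})$. Negative $s$ is treated identically on $\zeta_-$, and $\Xi$ needs no differencing. Thus

$$\|g_t\|\lesssim\sum_ly_l\log(1/\theta_l)\sum_{s\in\mathbb Z}e^{-\tau_l|s|}\left(\|e_{t-s}-e_{t-s'}\|+\|\nu_{t-s}\|\right). \tag{12}$$

*Step 3: averaging.* Let $u(i,j)$ and $\ell(i,j)$ be the variation of the stream and the length of the trajectory between times $i$ and $j$. Take $i=t-s$ and $j=t-s'$. Then $j$ lies between $i$ and $t$, and $|i-j|\le h$. Replace $F_i$ by $F_j$ and integrate $\nabla^2F_j-A$ along the segment from $x_j$ to $x_i$. Lemma A.1 gives

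$$\|e_i-e_j\|\le2u(i,j)^{2/3}+\ell(i,j)\left[\gamma^2+\ell(i,t)+5u(i,t)^{1/3}\right]+\|g_1\|\,\mathbf 1\{\min(i,j)\le0<\max(i,j)\}.$$

Fix $s,l$ and average over $t=1,\dots,T$. For a sliding window of length $n$, the average of $u$ is at most $nV/T$. The average of $\ell^2$ is at most $4n^2v/\gamma$, by Lemma A.2. The indicator is nonzero for at most $h$ values of $t$. By Jensen and Cauchy–Schwarz, the average of the parenthesis in Eq. (12) is at most a constant times

$$\left(\frac{hV}T\right)^{2/3}+h\sqrt{\frac v\gamma}\left[\gamma^2+|s|\sqrt{\frac v\gamma}+(|s|v)^{1/3}\right]+h\sqrt{\frac vT}+\frac v{\gamma^2}.$$

We have $v\le\gamma^7$, and Eq. (5) gives $T\gamma^3\ge1$. The last three terms are therefore $O(h\gamma\sqrt{v\gamma}\,(1+\gamma|s|))$. Finally, $\tau_l\gtrsim\gamma$ implies $\sum_se^{-\tau_l|s|}(1+\gamma|s|)\lesssim1/(y_l\theta_l)$. Substitution into Eq. (12) proves the claim. □

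### A.3 PROOFS OF THE UPPER BOUNDS

*Proof of Theorem 5.7.* Let $Y_j=\kappa_j/\gamma$. For $Y=2^l$, choose $j<k$ with $Y_j\le Y\le Y_{j+1}$. Then $Y_{j+1}\le2Y_j^2$ and $2^j\le l+1$. Also

$$\max\{Y_j/Y,\ Y/Y_{j+1}\}\ge(Y_j/Y)^{2/3}(Y/Y_{j+1})^{1/3}\ge(2Y)^{-1/3}.$$

Since $c_j,c_{j+1}\ge2^{-8-j}$, we get $1/\theta_l\lesssim(l+1)2^{l/3}$. Lemma A.4 with $v=\gamma^7$ yields

$$\frac{\mathcal S_T}T\lesssim\gamma^4\sum_{l\ge0}(l+1)^22^{l/3}\left(2^{-2l/3}+2^{-l}\right)\lesssim v^{4/7}.$$

The bound on $\mathcal R_T$ is part of Lemma A.2. □

*Proof of the upper bound in Theorem 5.9.* Choose

$$\kappa_j=v^{(M-5^j)/(7M-3)}\quad(0\le j\le k),\qquad y_*=v^{M/(7M-3)}.$$

Then $\gamma\ge v^{1/7}$ and $\sqrt{v\gamma}=(v/y_*)^{2/3}=v^{1-a}$. While all gradients have norm at most $\sqrt v$, we have $P_t\le\sqrt v/\gamma\le\gamma$. No reset occurs during that time, so Algorithm 1 belongs to the class.

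If $k\ge1$, then $\kappa_j^5/\kappa_{j+1}=y_*^4$. For $y\in[\kappa_j,\kappa_{j+1}]$,

$$\max\{\kappa_j/y,\ y/\kappa_{j+1}\}\ge(\kappa_j/y)^{5/6}(y/\kappa_{j+1})^{1/6}=(y_*/y)^{2/3}.$$

For heavy ball, $\gamma=y_*^{2/3}$, so $\gamma/y\ge(y_*/y)^{2/3}$. In both cases $\theta(y)\gtrsim2^{-k}(y_*/y)^{2/3}$ and $\theta(y)\gtrsim\gamma/y$. Each of the $O(\log(2/v))$ terms in Eq. (11) is therefore $O(2^kv^{1-a}\log(2/v))$. □

### A.4 PROOF OF THE LOWER BOUND FOR LINEAR MOMENTUM

The rates and weights in Eq. (2) are now arbitrary. We prescribe a rotating gradient sequence and then build losses that produce it. For $\omega\in(0,\pi]$ and $z_0=e^{-i\omega}$, Eq. (3) gives

$$H:=\frac{z_0K(z_0)}{1-z_0}=-\tfrac14\left(\mathcal A+i\mathcal D\cot\tfrac\omega2\right).$$

**Lemma A.5 (Cost of a rotating gradient).** *Let $0<y_*\le y=\sin(\omega/2)$ and $Ty_*^4\ge1$. Let $\lambda\in[0,1/2]$ and $\phi=|1+\lambda H|\le1$. Suppose that either $c\le8$, or $\phi=0$ and $\lambda c=4$. Let $0<\epsilon\le\sqrt v$ be below a sufficiently small absolute constant. Then there is a stream on $\mathbb R^2$ with $L=\rho=1$ on which the safeguarded method has $\mathcal S_T\ge\epsilon T/4$, and*

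$$\frac{\Delta+V}T\lesssim\epsilon^{3/2}(y\phi^{3/2}+y_*)+\epsilon^2(y\phi|H|+1). \tag{13}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Prescribe $g_t=\epsilon(t/T)^3e^{i\omega t}$ for $1\le t\le T$, and let $x_t$ follow Eq. (2). These gradients never activate the safeguard, and their norms sum to at least $\epsilon T/4$. We first show that

$$|x_t+Hg_t|\lesssim c\epsilon y_*. \tag{14}$$

For sequences vanishing at $t\le0$, put $\|f\|_r=\max_{0\le l\le r}T^l\sup_{t\le T}|((z-z_0)^lf)_t|$. Then $\|g\|_3\le6\epsilon$. For $\beta\in[0,1]$, let $I_\beta=(1-\beta z)^{-1}$ and $w_\beta=(1-\beta z_0)^{-1}$. The operator $I_\beta$ increases the supremum norm by a factor at most $T$, and $|w_\beta|\le1/y$. The identity $I_\beta-w_\beta=\beta w_\beta(z-z_0)I_\beta$ therefore gives

$$\|I_\beta f\|_{r-1}\le\frac2y\|f\|_r,\qquad \|(I_\beta-w_\beta)f\|_0\le\frac2{Ty^2}\|f\|_2.$$

Hence each term on the right of

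$$zI_1I_\beta g-z_0w_1w_\beta g=(z-z_0)I_1I_\beta g+z_0(I_1-w_1)I_\beta g+z_0w_1(I_\beta-w_\beta)g$$

is $O(\epsilon/(Ty^3))=O(\epsilon y_*)$. Since $x=-zI_1K(z)g$, summing over the buffers proves Eq. (14).

Put $b_t=g_t-\lambda x_t$. Since $\lambda c\le4$, we have $b_t=(1+\lambda H)g_t+O(\epsilon y_*)$. Let $R^2=\max_t|b_t|\lesssim\epsilon(\phi+y_*)$, so that $0<R\le1/2$ for small $\epsilon$. In real coordinates, define

$$F_t(x)=\frac\lambda2\|x\|^2+R\sum_{j=1}^2b_t^{(j)}\sin\frac{x^{(j)}-x_t^{(j)}}R.$$

Its Hessian has norm at most $\lambda+R\le1$ and is $1$-Lipschitz. Also $\nabla F_t(x_t)=g_t$, so the method follows the prescribed trajectory. We have $\Delta\le2R^3$ and

$$\sup|F_{t+1}-F_t|\le\min\left\{4R^3,\ 2R|b_{t+1}-b_t|+2R^2|x_{t+1}-x_t|\right\}.$$

If $\phi=0$, the first bound proves Eq. (13). Otherwise $c\le8$. Since $Ty\ge1$, we have $|g_{t+1}-g_t|\le5\epsilon y$, and thus

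$$|b_{t+1}-b_t|\lesssim\epsilon(y\phi+y_*),\qquad |x_{t+1}-x_t|\lesssim\epsilon(y|H|+y_*).$$

The second bound now gives Eq. (13), using $y_*y|H|\le y^2|H|\le c$ and $\Delta/T\le2yR^3$. □

*Proof of the lower bound in Theorem 5.9.* Put $\epsilon=\epsilon_0v^{1-a}/(k+1)$ for a small absolute constant $\epsilon_0$, and set

$$y_*=\epsilon^{M/(4M-2)},\qquad r_i=\epsilon^{(M-5^i)/(4M-2)}\quad(0\le i\le k).$$

Then $\epsilon\le\sqrt v$ and $\epsilon^{3/2}y_*=\epsilon^2/r_0=\epsilon^{1/(1-a)}$. Also $y_*^4\ge\epsilon^{6/5}\ge(\epsilon_0/(k+1))^{6/5}v^{24/35}$, so $Ty_*^4\ge1$ for $T\ge T_0(B)$.

It suffices to find $y$ and $\lambda$, allowed in Lemma A.5, such that

$$y\phi^{3/2}\lesssim(k+1)^{3/2}y_*,\qquad y\phi|H|\lesssim(k+1)/r_0. \tag{15}$$

Indeed, Eq. (13) is then $O((k+1)^{3/2}\epsilon^{1/(1-a)})$. Since $1/(1-a)>3/2$, this is at most $v$ for small $\epsilon_0$, so the stream is admissible.

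If $c>8$, take $y=1$ and $\lambda=4/c$. Then $H=-c/4$ and $\phi=0$.

Assume from now on that $c\le8$, and define the gains $G_j=c_j/\max\{\kappa_j,y_*\}$. If every $G_j<12/r_0$, take $y=y_*$ and $\lambda=0$. Then $\phi=1$ and $y|H|\le\sum_jG_j$, which gives Eq. (15).

In the remaining case, some $G_j\ge12/r_0$, and we use resonance. Whenever $\mathcal A\ge8$, the choice $\lambda=-\operatorname{Re}H/|H|^2$ lies in $[0,1/2]$ and gives

$$\phi=\frac{|\operatorname{Im}H|}{|H|}\le\min\left\{1,\frac{\mathcal D}{y\mathcal A}\right\},\qquad y\phi|H|\le\frac{\mathcal D}4. \tag{16}$$

*Heavy ball.* Take $y=c/12$, which is at least $\max\{\kappa_0,y_*\}/r_0$. Then $\mathcal A\ge c/(2y^2)\ge9$, $\mathcal D\le12$ and $\phi\le\kappa_0/y\le r_0$. Since $r_0^{3/2}=y_*$ for $M=3$, Eq. (15) holds.

*Steered buffers.* For $0\le i\le k$, let $j_i$ be the largest index with $G_{j_i}\ge12/r_i$. These indices are nondecreasing in $i$. None equals $k$, because $G_k=c_k\le8$. By pigeonhole, $j_i=j_{i+1}=:j$ for some $i<k$. With $\alpha=\sum_{l\le j}c_l\le8$, we have

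$$\max\{\kappa_j,y_*\}\le\alpha r_i/12,\qquad G_l<12/r_{i+1}\quad(l>j).$$

Take $y=\alpha\sqrt{r_ir_{i+1}}/12$, which lies between $\max\{\kappa_j,y_*\}$ and $1$. Then

$$\mathcal A\ge\frac\alpha{2y^2}\ge9,\qquad \mathcal D\le\frac{\alpha\kappa_j}{y^2}+\sum_{l>j}G_l\le\frac{12(k+1)}{r_{i+1}}.$$

By Eq. (16), $\phi\le2(k+1)\sqrt{r_i/r_{i+1}}$ and $y\phi|H|\le3(k+1)/r_0$. Finally,

$$y\phi^{3/2}\lesssim(k+1)^{3/2}r_i^{5/4}r_{i+1}^{-1/4}=(k+1)^{3/2}y_*.$$

This proves Eq. (15). □

### A.5 PROOFS OF THE REMAINING LOWER BOUNDS

*Proof of Theorem 5.5.* Set

$$n=\lceil v^{-1/7}\rceil,\quad m=2n,\quad \mu=m^{-2},\quad R=\mu/32,\quad r=(m+1)T,\quad N=513m^2r.$$

By Eq. (5), $n\le T$ and $n\le2v^{-1/7}$. Write $x=(x^{(1)},\dots,x^{(m)})\in(\mathbb R^N)^m$. The dimension $Nm$ is $O(Tv^{-4/7})$.

*The stream.* Draw independent Haar orthogonal matrices $Q_1,\dots,Q_m$. Divide time into epochs of $n$ rounds, the last possibly shorter. In each epoch, draw a fresh uniform unit vector $\xi\in\mathbb R^N$, put $U=n^{-1/2}(Q_1\xi,\dots,Q_n\xi,0,\dots,0)$, and use

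$$F(x)=\frac1{16}\sum_{j<m}\|Q_{j+1}^\top x^{(j+1)}-Q_j^\top x^{(j)}\|^2+\frac\mu{16}\|x\|^2+R^3\left(1-\sin\frac{\langle U,x\rangle}R\right).$$

The Hessian of the quadratic part has spectrum in $[\mu/8,5/8]$. The Hessian of the last term has norm at most $\mu/32$ and is $1$-Lipschitz. Thus $F$ is convex, nonnegative and $1$-smooth. Only the last term changes between epochs, so

$$\Delta+V\le2R^3\lceil T/n\rceil\le T/n^7\le B.$$

*What the learner knows.* We reveal more than the gradients, and maintain a subspace $E\subset\mathbb R^N$, initially zero, on which every $Q_j$ is known. At the start of an epoch, reveal $\xi$ and $Q_1\xi,\dots,Q_n\xi$. In its $i$-th round, $Q_j$ is known on $E_j=E+\mathbb R\xi$ if $j<n+i$, and on $E_j=E$ otherwise.

Given the played point $x$, process $j=1,\dots,m$ in order. If $x^{(j)}\notin Q_jE_j$, let $b$ be its normalized component orthogonal to $Q_jE_j$. Reveal $u=Q_j^\top b$ and every $Q_lu$, and add $u$ to $E$. After all blocks are processed, $Q_j^\top x^{(j)}$ is a known vector of $E_j$. Reveal $Q_{n+i}\xi$. The revealed data now determine $\nabla F(x)$. At the end of the epoch, add $\xi$ to $E$.

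All these subspaces have dimension at most $r$. By Haar invariance and induction on the revealed products, the $Q_j$ remain conditionally independent and uniform among the orthogonal matrices consistent with the data. Each new $u$ is therefore uniform on the unit sphere of $E_j^\perp\subset E^\perp$. It increases $\|\Pi_E\xi\|^2$ by at most $1/(N-r)$ in conditional expectation, where $\Pi_E$ is the orthogonal projection. At the start of the epoch, the conditional expectation of $\|\Pi_E\xi\|^2$ is $\dim E/N$. Consequently, after the blocks of any given round are processed,

$$\mathbb E\|\Pi_E\xi\|^2\le\frac r{N-r}\le\frac1{512m^2}.$$

At that moment $Q_m^\top x^{(m)}\in E$. By Markov's inequality, with probability at least $1/2$,

$$|\langle Q_m\xi,x^{(m)}\rangle|\le\frac{\|x\|}{16m}. \tag{17}$$

*The gradient is large.* Assume Eq. (17) and $\|\nabla F(x)\|\le R^2$. Then $\frac\mu8\|x\|\le2R^2$, so $\|x\|\le R/2$.

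Define $w_1=1$ and $w_{j+1}=w_j+\mu\sum_{l\le j}w_l$. This sequence increases, and $w_m\le1+\mu m^2w_m/2$ gives $w_m\le2$. If $\mathcal L$ is the Laplacian of the path on $m$ vertices, then $(\mathcal L+\mu I)w$ vanishes except in its last entry, which equals $\vartheta=\mu\sum_jw_j\le2/m$.

For $Y=(w_jQ_j\xi)_{j\le m}$, we have $\|Y\|\le2\sqrt{2n}$ and $\langle Y,U\rangle\ge\sqrt n$. Hence

$$-\langle Y,\nabla F(x)\rangle=R^2\cos\left(\frac{\langle U,x\rangle}R\right)\langle Y,U\rangle-\frac\vartheta8\langle Q_m\xi,x^{(m)}\rangle\ge\frac78R^2\sqrt n-\frac14R^2.$$

It follows that $\|\nabla F(x)\|\ge R^2/5$ whenever Eq. (17) holds. Thus $\mathbb E\mathcal S_T\ge TR^2/10\gtrsim Tv^{4/7}$. The stream was drawn independently of the learner, so some fixed realization satisfies the same bound. □

*Proof of Proposition 5.4.* For a scalar parameter, the normalized momentum is a fixed point of the Newton–Schulz iteration. The steering displacement is then zero, under the conventions of Anonymous (2027, Lemmas B.3 and B.5). GS-Muon reduces to

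$$x_{t+1}=x_t-\eta\operatorname{sign}\Big(\sum_{s\le t}\beta^{t-s}g_s\Big).$$

If $\eta\ge\sqrt v$, take $F_t(x)=(x-b)^2/2$ with $0<b\le\sqrt B$. The iterates lie in $\eta\mathbb Z$, so for all but countably many $b$, neither the gradient nor the momentum ever vanishes. For such $b$, $|g_t|+|g_{t+1}|\ge\eta$, and $\mathcal S_T\ge\lfloor T/2\rfloor\sqrt v$.

If $\eta<\sqrt v$, take $F_t(x)=\frac B2(1-\sin(x/\sqrt{BT}))$, which is admissible by Eq. (5). Since $|x_t|\le\sqrt{BT}$, every gradient has magnitude at least $\frac12\sqrt v\cos1\ge\sqrt v/4$.

In both cases, $\mathcal S_T\ge\frac14\sqrt{BT}$. □
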